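# Temporal difference learning is exactly efficient under incomplete coverage: a local minimax bound for every model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou and Qian showed that tabular temporal difference (TD) learning estimates the value of a well-visited state reliably even when most other states are barely observed. Their bounds leave the best possible risk in a given model undetermined. We show that it is the risk of TD itself, with constant one. This local asymptotic minimax theorem holds uniformly over all absorbing Markov reward processes with a given effective horizon and target occupancy. Cycles are allowed, and nothing is assumed about the number or coverage of the other states. The proof constructs, in an arbitrarily small neighborhood of any model, a prior under which the posterior of the value is nearly Gaussian and centered at TD. It also yields a central limit theorem without global coverage. Two examples mark the limits of the result. If the initial distribution is known, TD can be beaten by an arbitrarily large factor at effective horizon two. TD can also be beaten on neighborhoods that shrink at any polynomial rate.

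## 1 Introduction

Policy evaluation has two classical estimators. Monte Carlo (MC) averages the returns observed after visits to a target state. TD solves the empirical Bellman equation, and so shares information between trajectories that meet. For a fixed Markov reward process (MRP) and $n\to\infty$ trajectories, TD attains the smallest possible asymptotic variance $\sigma^2_{\rm TD}$. That limit presupposes that every state is visited many times.

Mou and Qian (2024) studied the case in which only part of the state space is well visited. They bound the risk of TD by a *subgraph Bellman variance*, which lies between $\sigma^2_{\rm TD}$ and the MC variance. They also prove that, over a class of models with $d\gtrsim n^2$ states, every estimator pays an additional exit-probability term. As they note, this worst-case bound does not give the minimax value of an individual model. Nor does it say whether TD is the right estimator. When typical states are seen a bounded number of times, there are as many parameters as observations, and a plug-in estimator has no general claim to efficiency.

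Our main result settles both questions for targets whose occupancy is bounded below. Let $\sigma_n^2(M)$ be $n$ times the mean squared error of TD in a model $M$. Let $\mathcal R_n(M,\varepsilon)$ be $n$ times the minimax risk over models whose initial and transition laws are within a factor $e^{\pm\varepsilon}$ of those of $M$. Theorem 1 states that

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_M\ \bigl|\mathcal R_n(M,\varepsilon)-\sigma_n^2(M)\bigr|=0. \tag{1}$$

The supremum ranges over all finite state spaces, with the effective horizon and a lower bound on the target occupancy held fixed. The subgraph bound can therefore be lowered to the actual risk of TD, and no change of estimator lowers it further.

The choice of neighborhood is essential. For a fixed MRP, knowing the initial distribution is asymptotically worthless. Under incomplete coverage it can reduce the risk by a factor $1.29^k$ in a model with $k$ layers and bounded effective horizon. Statement (1) also fails if $\varepsilon$ is replaced by $n^{-\alpha}$, for any $\alpha>0$.

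The proof has two parts. First, up to a small variance, TD is a fixed polynomial in the empirical Laplacian applied to the observed rewards. Second, we perturb the model by a chain of weak hidden fields. Gaussian integration by parts multiplies by the Laplacian once per field, so the score of the resulting mixture can be made to match any such polynomial.

Section 2 fixes notation, Section 3 states the lower bound, and Section 4 presents the examples. The main proofs are in Section 5, and Section 6 concludes. The appendices prove the supporting lemmas.

### 1.1 Additional related work

**Optimality of TD.** Cheikhi and Russo (2023) compare the asymptotic variances of TD and MC. Khamaru et al. (2021) prove instance-dependent lower bounds when every state is sampled. Recent minimax rates for asynchronous TD are expressed through global coverage parameters (Kaya and Hashemi, 2026; Peng, 2026). Grünewälder and Obermayer (2011) identify the plug-in estimator as the best unbiased one in acyclic MRPs. We allow cycles and compete with all estimators. The closest work is Mou and Qian (2024), whose bias estimate we use.

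**Efficiency with many parameters.** The classical local minimax theorem is due to Hájek (1972) and Le Cam. Koltchinskii and Li (2023) attain the classical variance for smooth functionals in dimension $n^\alpha$, $\alpha<1$. With a bounded number of observations per parameter, higher-order terms contribute to the variance (Robins et al., 2008). Robbins and Zhang (2000) and Zhang (2005) prove efficiency of certain unbiased estimators in mixture models with independent units, which is the nearest precedent for (1). Polyanskiy and Wu (2021) and Zeng et al. (2024) obtain rates for separable functionals. Here the units are coupled by trajectories and the functional involves a matrix inverse.

**Ancillary information.** Brown (1990) and Robins and Ritov (1997) showed that a known design distribution can matter in high dimensions. Theorem 3(a) is an effect of this kind, compounded along trajectories.

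## 2 Problem setup and local risk

A model $M=(\mu,K)$ consists of an initial distribution $\mu$ on a finite set $\mathcal S$ and, for each $s$, a joint law $K_s$ of a reward in $[-1,1]$ and a successor in $\mathcal S\cup\{\emptyset\}$. A trajectory $\gamma=(S_0,R_0,\dots,S_T=\emptyset)$ has law $P_M$. We observe $n$ independent trajectories $X=(\gamma_1,\dots,\gamma_n)$, of lengths $T_1,\dots,T_n$. The estimand $V_M$ is the expected total reward from a target $s_0$.

Let $\mathcal M(h,\nu_0)$ contain all models, on all finite state spaces, such that

$$\sup_s\mathbb E_sT^p\le(ph)^p\quad(p\in\mathbb N_+),\qquad \mathbb E_\mu\sum_{t<T}\mathbf 1\{S_t=s_0\}\ge\nu_0. \tag{2}$$

The first requirement is the effective-horizon condition of Mou and Qian.

### 2.1 The TD estimator

For a trajectory $\gamma$, let $N(\gamma)$ and $Y(\gamma)$ be the vectors of visit counts and reward sums at each state. Let $\mathsf C(\gamma)$ count transitions between nonterminal states, and put $L(\gamma)=\operatorname{diag}N(\gamma)-\mathsf C(\gamma)$. Write $N,Y,\mathsf C,L$ for the sums over the sample. The matrix $L$ is invertible on the observed set $\mathcal O=\{s:N_s>0\}$. Define

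$$\widehat V=(L^{-1}Y)(s_0),\qquad \sigma_n^2(M)=n\,\mathbb E_M(\widehat V-V_M)^2,$$

with $\widehat V=0$ if $s_0\notin\mathcal O$. Let $\mathcal L_n(M)$ be the law of $\sqrt n(\widehat V-V_M)$ under $M$, and let $\mathcal W_p$ denote Wasserstein distance.

We use one result of Mou and Qian (2024, Lemma 12, with the singleton subgraph). Let $\mathsf p$ be the probability that a trajectory visits $s_0$. On $\{s_0\in\mathcal O\}$, the TD error is a conditional expectation of the first-visit MC error, plus a correction of mean absolute value at most $3h^2(1-\mathsf p)^n$. Since MC is unbiased on that event and $|V_M|\le h$,

$$|\mathbb E_M\widehat V-V_M|\le4h^2(1-\mathsf p)^n. \tag{3}$$

### 2.2 Neighborhoods

Let $\mathcal N_\varepsilon(M)$ be the set of models $(\mu',K')$ with

$$e^{-\varepsilon}\mu\le\mu'\le e^\varepsilon\mu,\qquad e^{-\varepsilon}K_s\le K_s'\le e^\varepsilon K_s\quad(s\in\mathcal S).$$

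The local minimax risk is

$$\mathcal R_n(M,\varepsilon)=\inf_{\hat v}\ \sup_{M'\in\mathcal N_\varepsilon(M)}n\,\mathbb E_{M'}(\hat v-V_{M'})^2 .$$

The estimator $\hat v$ may depend on $M$ and $\varepsilon$. We write $\mathcal R_n^\mu(M,\varepsilon)$ when the supremum is restricted to $\mu'=\mu$, as in the neighborhoods of Mou and Qian.

## 3 The exact local minimax lower bound

### 3.1 The local minimax value

**Theorem 1 (Exact efficiency).** *Fix $h\ge1$ and $\nu_0,\delta>0$. There is $\varepsilon_*>0$ such that, for each $\varepsilon\in(0,\varepsilon_*]$, there is $n_*=n_*(h,\nu_0,\delta,\varepsilon)$ with*

$$\sigma_n^2(M)-\delta\ \le\ \mathcal R_n(M,\varepsilon)\ \le\sup_{M'\in\mathcal N_\varepsilon(M)}\sigma_n^2(M')\ \le\ \sigma_n^2(M)+\delta$$

*for all $n\ge n_*$ and all $M\in\mathcal M(h,\nu_0)$.*

The proof is in Subsection 5.1.

Because $n_*$ does not depend on $M$, the model may change with $n$. It may contain heavily visited states, states with bounded counts, and states that are almost never seen, in any arrangement.

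### 3.2 TD as a posterior mean

The lower bound follows from a stronger statement.

**Theorem 2 (A local prior for TD).** *Fix $h\ge1$ and $\nu_0,\varepsilon,\delta>0$. For $n\ge n_*(h,\nu_0,\varepsilon,\delta)$ and every $M\in\mathcal M(h,\nu_0)$, there is a prior on $\mathcal N_\varepsilon(M)$ with the following property. Draw $M'$ from the prior and $X$ from $M'$, and put $U=\sqrt n(\widehat V-V_{M'})$. Then*

$$\mathbb E\bigl[\mathbb E(U\mid X)^2\bigr]\le\delta,\qquad \mathbb E\,\mathcal W_1\Bigl(\operatorname{Law}(U\mid X),\ \mathrm N\bigl(0,\sigma_n^2(M)\bigr)\Bigr)\le\delta .$$

The proof is in Subsection 5.4.

Expanding the square shows that, under this prior, every estimator satisfies

$$n\mathbb E(\hat v-V_{M'})^2\ge n\mathbb E(\widehat V-V_{M'})^2+\tfrac12n\mathbb E(\hat v-\widehat V)^2-2\delta. \tag{4}$$

So an estimator that matches TD throughout the neighborhood must nearly coincide with it under the prior. The Gaussian approximation extends the bound to other losses.

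**Corollary 1 (Normality and general losses).** *With the quantifiers of Theorem 1,*

$$\sup_{M'\in\mathcal N_\varepsilon(M)}\mathcal W_1\bigl(\mathcal L_n(M'),\ \mathrm N(0,\sigma_n^2(M))\bigr)\le\delta .$$

*Moreover, for every nondecreasing $1$-Lipschitz function $\ell$ and standard normal $Z$,*

$$\inf_{\hat v}\sup_{M'\in\mathcal N_\varepsilon(M)}\mathbb E_{M'}\ell\bigl(\sqrt n|\hat v-V_{M'}|\bigr)\ge\mathbb E\,\ell\bigl(\sigma_n(M)|Z|\bigr)-\delta .$$

The proof is in Subsection 5.1.

## 4 A layered model and the limits of efficiency

### 4.1 The minimax value in closed form

Fix $k\ge1$, $q\in(0,\frac12]$, $\nu_0\in(0,1)$ and $\lambda>0$, and put $b=(1-\nu_0)/k$. Layer $0$ is $\{s_0\}$, and each of the layers $1,\dots,k$ has $d$ states.

- A trajectory starts at $s_0$ with probability $\nu_0$, and at each other state with probability $b/d$.
- From layer $j<k$ it earns zero. It moves to a uniform state of layer $j+1$ with probability $q$, and otherwise terminates.
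- From layer $k$ it earns a uniform random sign and terminates.

Let $d=d_n$ satisfy $nb/d\to\lambda$, and call the model $M_n$. Since $\mathbb P_s(T>j)\le2^{-j}$, it belongs to $\mathcal M(2,\nu_0)$ for every $k$. Define

$$\nu_j=q\nu_{j-1}+b,\qquad\lambda_j=\lambda\nu_j/b,\qquad\phi(\lambda)=(1-e^{-\lambda})/\lambda .$$

Here $\nu_j$ is the probability of visiting layer $j$, and $\lambda_j$ is the limiting mean count of a state in that layer.

**Proposition 1.** *We have $\sigma_n^2(M_n)\to\xi_k$, where*

$$\xi_0=\frac1{\nu_0},\qquad\xi_j=\phi(\lambda_j)\,q\,\xi_{j-1}+\bigl(1-\phi(\lambda_j)\bigr)\frac{q^{2j}}{\nu_j}. \tag{5}$$

The proof is in Subsection 5.5.

By Theorem 1, $\xi_k$ is the exact local minimax constant. The two classical benchmarks are $\sigma^2_{\rm MC}=q^k/\nu_0$ and $\sigma^2_{\rm TD}=q^{2k}/\nu_k$. For $k=1$,

$$\xi_1=\phi(\lambda_1)\,\frac q{\nu_0}+\bigl(1-\phi(\lambda_1)\bigr)\sigma^2_{\rm TD}.$$

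Thus the exit-probability cost $q/\nu_0$, which Mou and Qian obtain up to a constant for $d\gtrsim n^2$, persists at $d\asymp n$ with an explicit coefficient.

For large $n$, only the singleton subgraph meets their coverage condition, so their oracle inequality gives $\sigma^2_{\rm MC}$. As $q\downarrow0$, we have $\xi_k/\sigma^2_{\rm MC}\to\phi(\lambda)^k$ and $\xi_k/\sigma^2_{\rm TD}\to\infty$. The minimax value can therefore be arbitrarily far from both benchmarks.

### 4.2 Two ways to beat TD

**Theorem 3 (Sharpness of the neighborhood).**

*(a) Let $\lambda=2$. For any $k$ and $\nu_0$, and all sufficiently small $q$, there is $\varepsilon>0$ such that*

$$\limsup_n\mathcal R_n^\mu(M_n,\varepsilon)\le1.29^{-k}\lim_n\sigma_n^2(M_n).$$

*(b) Let $k=1$. For every $\alpha>0$,*

$$\limsup_n\mathcal R_n(M_n,n^{-\alpha})<\lim_n\sigma_n^2(M_n).$$

The proof is in Subsection 5.6.

The gain in (a) holds on a neighborhood of fixed radius, so it is not superefficiency at a point. Proposition 2 of Mou and Qian fixes $\mu$ and uses a radius of order $n^{-1/2}$. Neither choice can be retained in Theorem 1.

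## 5 Proofs

Constants $C$ depend only on $(h,\nu_0)$, and subscripts indicate further dependence. Let $n\ge2$, fix $M\in\mathcal M(h,\nu_0)$, and write $P=P_M$. Put $\kappa=1/(8eh)$. Expanding the exponential and using (2) gives $\sup_s\mathbb E_se^{4\kappa T}\le2$.

Call a trajectory law $Q$, not necessarily Markov, *admissible* if

$$\tfrac12e^{-\kappa T}\le dQ/dP\le3e^{\kappa T}.$$

If $M'\in\mathcal N_\varepsilon(M)$ with $\varepsilon\le\kappa/8$, then $|\log dP_{M'}/dP|\le2\varepsilon T$, so $P_{M'}$ is admissible. Also $\sup_s\mathbb E_{M',s}e^{\kappa T}\le2$, so $M'$ has effective horizon at most $1/\kappa$.

Let $e_0$ be the indicator vector of $s_0$, and define

$$\bar\nu(s)=\mathbb E_P[e^{\kappa T}N_s(\gamma)],\qquad m_s=1+n\bar\nu(s),\qquad D=\operatorname{diag}(m),$$

$$A=D^{-1}L,\qquad A^*=D^{-1}L^\top,\qquad g=D^{-1}Y.$$

Then $\sum_s\bar\nu(s)\le C$, $m_{s_0}\ge n\nu_0$, and $\mathbb E_QN_s(\gamma)\le3\bar\nu(s)$ for admissible $Q$. If $\mathsf p_s$ is the $Q$-probability of visiting $s$, Cauchy–Schwarz gives

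$$\bar\nu(s)^2\le2\,\mathsf p_s\,\mathbb E_P[e^{3\kappa T}N_s(\gamma)^2]. \tag{6}$$

In particular $\mathsf p_{s_0}\ge1/C$, and (3) yields

$$|\mathbb E_{M'}\widehat V-V_{M'}|\le Ce^{-n/C}\qquad\text{for }M'\in\mathcal N_{\kappa/8}(M). \tag{7}$$

### 5.1 Proof of Theorem 1 and Corollary 1

Besides Theorem 2, we need two properties of TD.

**Proposition 2 (Polynomial approximation).** *For every admissible $Q$, $n\operatorname{Var}_Q\widehat V\le C$. For each $\delta\in(0,1)$ there are $J$ and $c_1,\dots,c_J$, depending only on $(h,\nu_0,\delta)$, such that*

$$\check V=\sum_{k=1}^Jc_k\,e_0^\top A^{k-1}g$$

*satisfies $n\operatorname{Var}_Q(\widehat V-\check V)\le\delta^2$ for every admissible $Q$.*

**Proposition 3 (Continuity).** *For each $\delta>0$ there are $\varepsilon>0$ and $n_*$, depending only on $(h,\nu_0,\delta)$, such that $\mathcal W_2(\mathcal L_n(M'),\mathcal L_n(M))\le\delta$ for $n\ge n_*$ and $M'\in\mathcal N_\varepsilon(M)$.*

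These are proved in Subsections 5.2 and 5.3.

Proposition 2 and (7) give $\sigma_n(M)\le C$. By Proposition 3, $|\sigma_n^2(M')-\sigma_n^2(M)|$ is then uniformly small on a small neighborhood. This is the last inequality of Theorem 1, and the middle one follows by taking $\hat v=\widehat V$. The first follows from (4), since a maximum risk is at least an average risk.

For Corollary 1, consider the unconditional law of $U$ in Theorem 2. It is close to $\mathrm N(0,\sigma_n^2(M))$. It is also a mixture of laws $\mathcal L_n(M')$, all of which are close to $\mathcal L_n(M)$. The triangle inequality gives the first claim. For the second, put $a=\sqrt n(\hat v-\widehat V)$. Given $X$, the mean of $\ell(|a+U|)$ is at least that of $\ell(|a+\sigma_n(M)Z|)$, minus the conditional $\mathcal W_1$ distance. The Gaussian mean is smallest at $a=0$. Rescaling $\delta$ finishes both proofs. ∎

### 5.2 Proof of Proposition 2

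Fix an admissible $Q$. For a random vector $f$ indexed by states, put

$$\|f\|_p^p=\frac1n\mathbb E\sum_sN_s|f(s)|^p .$$

This is an $L^p$ norm for a measure of total mass between $1$ and $C$. Write $\rho_s=N_s/m_s$.

**Lemma 1 (Norm comparisons).** *For $p\ge1$ and $t\ge0$,*

$$\|\rho\|_p\le Cp,\qquad\frac1n\mathbb E\sum_{s\in\mathcal O}m_s|f(s)|^p\le C\|f\|_{2p}^p,\qquad\|e^{-tA}f\|_p+\|e^{-tA^*}f\|_p\le C\|f\|_{4p}.$$

A *sample matrix* has the form $B=D^{-1}\sum_iB(\gamma_i)$, where, entrywise,

$$|B(\gamma)|\le\operatorname{diag}N(\gamma)+\mathsf C(\gamma)+\mathsf C(\gamma)^\top .$$

Examples are $A$, $A^*$ and $\operatorname{diag}(g)$. A *word* of length $l$ is a statistic $W=e_0^\top B_1\cdots B_l\mathbf 1$ in which each factor is a sample matrix or a deterministic diagonal matrix $\operatorname{diag}(f_j)$.

**Lemma 2 (Variance of words).** *Every word satisfies*

$$\sqrt{n\operatorname{Var}W}\le C_l\prod_j\|f_j\|_{12l},$$

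*where the product runs over its deterministic factors. The function $\psi(t)=e_0^\top e^{-tA}g$ satisfies, with $C_0=C_0(h,\nu_0)$,*

$$\sqrt{n\operatorname{Var}\psi^{(k)}(t)}\le C_0^{k+1}\,k!\,(1+t)\qquad(k\ge0,\ t\ge0). \tag{8}$$

**Lemma 3 (Regularization).** *We have $n\operatorname{Var}\widehat V\le C$. For $\eta\in(0,1]$, the vector $v_\eta=(\eta D+L)^{-1}Y$ satisfies $n\operatorname{Var}(\widehat V-v_\eta(s_0))\le C\eta^{1/12}$.*

The three lemmas are proved in Appendix A. The remaining step is an analytic-vector argument in the spirit of Nelson (1959).

Choose $\eta$ so that the last bound is at most $(\delta/3)^2$. Let $\Psi(t)=\sqrt n(\psi(t)-\mathbb E\psi(t))$. This is a smooth $L^2$-valued function, because $|\psi^{(k)}(t)|\le(2\sum_iT_i)^{k+1}$. Since $v_\eta=(\eta I+A)^{-1}g$,

$$\sqrt n\bigl(v_\eta(s_0)-\mathbb Ev_\eta(s_0)\bigr)=\int_0^\infty e^{-\eta t}\Psi(t)\,dt .$$

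By (8), there is $\tau=\tau(C_0,\eta,\delta)$ such that the integral over $t>\tau$ has norm at most $\delta/3$.

By (8) again, the Taylor series of $\Psi$ extend it holomorphically to the convex set

$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,\tau])<1/(2C_0)\},$$

with norm at most $2C_0(1+\tau)$. Let $\Phi$ map the unit disc conformally onto $\Omega$, with $\Phi(0)=0$. The $j$th Taylor coefficient of $\Psi\circ\Phi$ has norm at most $2C_0(1+\tau)$. It is a linear combination of $\Psi(0),\dots,\Psi^{(j)}(0)$ whose coefficients depend only on $\Phi$.

The set $\Phi^{-1}([0,\tau])$ is compact in the disc. Hence the first $J$ terms approximate $\Psi$ on $[0,\tau]$ within $\delta/(3\tau)$, for some $J=J(C_0,\tau,\delta)$. Integrate this approximation against $e^{-\eta t}$, take real parts, and use $\psi^{(k)}(0)=(-1)^ke_0^\top A^kg$. ∎

### 5.3 Proof of Proposition 3

Assume $\delta<1$ and take $\check V$ from Proposition 2. Let $\varepsilon\le\kappa/8$ and $M'\in\mathcal N_\varepsilon(M)$. The measure $P_-=e^{-2\varepsilon T}P$ has mass $1-\tau$, where $0<\tau\le2\varepsilon h$. The nonnegative measures $P-P_-$ and $P_{M'}-P_-$ have mass $\tau$. Their densities with respect to $P$ are at most

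$$4\varepsilon Te^{2\varepsilon T}\le(8\varepsilon/\kappa)e^{\kappa T}.$$

For $0\le u\le u_*=\kappa/(8\varepsilon)$, draw a pair of trajectories as follows. With probability $1-u\tau$, they are equal and have law $P_-/(1-\tau)$. Otherwise they are independent, with laws $(P-P_-)/\tau$ and $(P_{M'}-P_-)/\tau$. Since $u_*\ge1$ and $u_*\tau\le\frac12$, both marginals are admissible. At $u=1$ they are $P$ and $P_{M'}$.

Form samples $X,X'$ from $n$ independent pairs, and let

$$\chi(u)=n\operatorname{Var}\bigl(\check V(X)-\check V(X')\bigr).$$

Each term in the expansion of $\check V$ involves at most $J$ trajectories. So $\chi$ is a polynomial of degree at most $2J$. It vanishes at zero, and Proposition 2 bounds it by $C$ on $[0,u_*]$. Markov's inequality for derivatives of polynomials gives

$$\chi(1)\le2(2J)^2C/u_* .$$

This is at most $\delta^2$ for small $\varepsilon$. Under the coupling with $u=1$, we then have $n\operatorname{Var}(\widehat V(X)-\widehat V(X'))\le9\delta^2$. Combine this with (7) and rescale $\delta$. ∎

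### 5.4 Proof of Theorem 2

Fix $\delta\in(0,1)$ and take $J,c_1,\dots,c_J$ from Proposition 2. We choose $\beta>0$ small in terms of these and of $\varepsilon$, and then take $n$ large.

**1. The hidden fields.** Let $y=(y^1,\dots,y^J)\in(\mathbb R^{\mathcal S})^J$. Put

$$\beta_k=\beta^{6^{k-1}},\qquad w_k=\beta/\beta_k^4,\qquad x^k=\sin(\beta_k^2y^k).$$

Scalar functions act coordinatewise, and $\odot$ denotes the coordinatewise product. Define

$$\theta_y(\gamma)=\beta_1(x^1)^\top Y(\gamma)+\sum_{k=2}^J\beta_k(x^k)^\top L(\gamma)x^{k-1},\qquad z(y)=\mathbb E_Pe^{\theta_y},\qquad P_y=\frac{e^{\theta_y}}{z(y)}P .$$

Write $|y|_m^2=\sum_{k,s}m_sy^k(s)^2$ and $G(y)=\sqrt n\sum_kc_kw_ky^k(s_0)$. For $|t|\le1/\delta$, give $y$ the prior

$$\pi_t(dy)\propto z(y)^n\exp\bigl\{tG(y)-\tfrac12|y|_m^2\bigr\}\,dy .$$

The factor $z(y)^n$ cancels the normalization of the likelihood. With $\Theta=\sum_i\theta_y(\gamma_i)$, the joint law of $(y,X)$ is proportional to

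$$\exp\bigl\{\Theta+tG(y)-\tfrac12|y|_m^2\bigr\}\,dy\,P^{\otimes n}(dX). \tag{9}$$

A subscript $t$ refers to this joint law, and a subscript $y$ to $P_y^{\otimes n}$.

**Lemma 4 (Regularity of the prior).** *For sufficiently small $\beta$, for $n\ge n_*(h,\nu_0,\delta,\beta)$, and for $|t|\le1/\delta$, the following hold.*

*(a) $P_y$ is the trajectory law of a model $M_y\in\mathcal N_{C\beta}(M)$.*

*(b) Every statistic $F(X)$ bounded by a polynomial in $\sum_iT_i$ satisfies*

$$\operatorname{Var}_{\pi_t}(\mathbb E_yF)\le C\beta^2\,\mathbb E_{\pi_t}\operatorname{Var}_yF .$$

*(c) Let $W$ be a word of length at most $J+2$ with at least one sample factor. Suppose its other factors have the form $\operatorname{diag}f(y^k)$, with $f$ smooth and $|f(a)|+|f'(a)|\le2(1+|a|)^3$. Then $n\operatorname{Var}_tW\le C_J$.*

The proof is in Appendix B.

**2. The posterior means.** Put $u^k=w_k\mathbb E_t[y^k\mid X]$. Gaussian integration by parts in (9) gives

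$$u^k=\mathbb E_t\bigl[w_kD^{-1}\nabla_{y^k}\Theta\mid X\bigr]+\frac{t\sqrt n\,c_kw_k^2}{m_{s_0}}e_0 .$$

Use the conventions $Ax^0=Au^0=g$ and $x^{J+1}=0$. Since $\beta_{k+1}=\beta_k^6$,

$$w_kD^{-1}\nabla_{y^k}\Theta=\cos(\beta_k^2y^k)\odot\Bigl(\frac\beta{\beta_k}Ax^{k-1}+\beta\beta_k^4A^*x^{k+1}\Bigr).$$

Introduce the Taylor remainders

$$f_k(a)=\frac{\cos(\beta_k^2a)-1}{\beta_k^4},\qquad\tilde f_k(a)=\frac{\sin(\beta_k^2a)-\beta_k^2a}{\beta_k^6}.$$

Both satisfy the growth condition of Lemma 4(c). For $k\ge2$,

$$(\beta/\beta_k)x^{k-1}=w_{k-1}y^{k-1}+\beta\tilde f_{k-1}(y^{k-1}).$$

We obtain the exact recursion

$$u^k=Au^{k-1}+\beta\,\mathbb E_t[r^k\mid X]+\frac{t\sqrt n\,c_kw_k^2}{m_{s_0}}e_0, \tag{10}$$

where

$$r^k=\beta_k^3f_k(y^k)\odot Ax^{k-1}+\mathbf 1_{\{k\ge2\}}A\tilde f_{k-1}(y^{k-1})+\beta_k^4\cos(\beta_k^2y^k)\odot A^*x^{k+1}.$$

**3. The score of the mixture.** Iterating (10) gives

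$$\mathbb E_t[G\mid X]=\sqrt n\,\check V+\beta\sqrt n\sum_{j\le k}c_k\,\mathbb E_t\bigl[e_0^\top A^{k-j}r^j\mid X\bigr]+\frac{tn}{m_{s_0}}\sum_{j\le k}c_kc_jw_j^2\,e_0^\top A^{k-j}e_0 .$$

Each $e_0^\top A^{k-j}r^j$ is a sum of at most three words covered by Lemma 4(c). Conditional expectation does not increase variance, so the second term has standard deviation at most $C_\delta\beta$. By Lemmas 2 and 4(b), the third has standard deviation at most $C_{\delta,\beta}/\sqrt n$. We make both at most $\delta$. Proposition 2 and Lemma 4(b) also give $n\operatorname{Var}_t(\widehat V-\check V)\le4\delta^2$.

Let $q_t$ be the marginal density of $X$ with respect to $P^{\otimes n}$. Its score is

$$\Gamma_t=\partial_t\log q_t(X)=\mathbb E_t[G\mid X]-\mathbb E_tG .$$

Put $v(t)=\mathbb E_t\widehat V$ and $\widetilde U=\sqrt n(\widehat V-v(t))$. We have shown that

$$\mathbb E_t(\Gamma_t-\widetilde U)^2\le(4\delta)^2. \tag{11}$$

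Let $U=\sqrt n(\widehat V-V_{M_y})$ and $\sigma=\sigma_n(M)$. Lemma 4(b), applied to $\widehat V$, and (7) give

$$\mathbb E_t(U-\widetilde U)^2\le C\beta^2+Cne^{-n/C}\le\delta^2. \tag{12}$$

For small $\beta$, Lemma 4(a) and Proposition 3 put $(\mathbb E_tU^2)^{1/2}$ within $\delta$ of $\sigma$. Since $\sqrt n\,v'(t)=\mathbb E_t[\widetilde U\Gamma_t]$, it follows that

$$|\sqrt n\,v'(t)-\sigma^2|\le C\delta. \tag{13}$$

**4. Averaging over $t$.** As in the van Trees inequality (Gill and Levit, 1995), draw $t$ from

$$\omega(t)=\delta\cos^2(\pi\delta t/2),\qquad|t|\le1/\delta,$$

which has Fisher information $\pi^2\delta^2$. Then draw $y\sim\pi_t$ and set $M'=M_y$. This is the required prior.

Given $X$, the density of $t$ is proportional to $\omega(t)q_t(X)$ and vanishes at both endpoints. Its logarithmic derivative is $\Lambda=\Gamma_t+\omega'(t)/\omega(t)$, and (11) gives $\|\Lambda-\widetilde U\|_{L^2}\le8\delta$. For any $C^1$ function $F$, integration by parts in $t$ yields

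$$\mathbb E[\Lambda F(\widetilde U)\mid X]=\mathbb E[\sqrt n\,v'(t)F'(\widetilde U)\mid X]. \tag{14}$$

Taking $F=1$ and using (12) shows that $\|\mathbb E(U\mid X)\|_{L^2}\le9\delta$.

For the Gaussian approximation, first suppose $\sigma\ge\sqrt\delta$. For every $1$-Lipschitz $f$, Stein's equation

$$\sigma^2F'(a)-aF(a)=f(a)-\mathbb Ef(\sigma Z)$$

has a solution with $|F|\le2$ and $|F'|\le1/\sigma$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, rescaled). By (13) and (14),

$$\mathcal W_1\bigl(\operatorname{Law}(\widetilde U\mid X),\mathrm N(0,\sigma^2)\bigr)\le2\,\mathbb E\bigl[|\Lambda-\widetilde U|\bigm|X\bigr]+C\delta/\sigma .$$

The expected distance is therefore at most $C\sqrt\delta$. If $\sigma<\sqrt\delta$, it is at most $\mathbb E|\widetilde U|+\sigma\le4\sqrt\delta$. Replace $\widetilde U$ by $U$ using (12), and rescale $\delta$. ∎

### 5.5 Proof of Proposition 1

Assign a weight $a_i^j$ to each trajectory $i$ that visits layer $j$, beginning with $a_i^0=1/N_{s_0}$. For $u$ in layer $j$, let $I_j(u)$ be the sum of $a_i^{j-1}$ over trajectories entering $u$ from layer $j-1$. Give every trajectory at $u$ the weight $a_i^j=I_j(u)/N_u$. Then $\widehat V$ is the sum of the final rewards with weights $a_i^k$. Put

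$$\mathcal E_j=\sum_i(a_i^j)^2,\qquad\mathsf s_j=\sum_ia_i^j .$$

Thus $\sigma_n^2(M_n)=n\mathbb E\mathcal E_k$.

Cauchy–Schwarz gives $\mathcal E_j\le\mathcal E_{j-1}$. Hence $n\mathcal E_j\le n\mathbf 1\{N_{s_0}>0\}/N_{s_0}$, which is uniformly integrable. Condition on all starting layers and on the paths through layer $j-1$. Then $\mathsf s_j\in[0,1]$ has mean $q\,\mathsf s_{j-1}$ and variance at most $\mathcal E_{j-1}$. So $\mathsf s_j\to q^j$ in probability.

Expand $\mathcal E_j=\sum_uI_j(u)^2/N_u$ into diagonal and off-diagonal terms. Its conditional mean is

$$q\,\mathcal E_{j-1}\,\mathbb E\frac1{1+N'}+\frac{q^2}d\bigl(\mathsf s_{j-1}^2-\mathcal E_{j-1}\bigr)\,\mathbb E\frac1{2+N''} .$$

Here $N'$ and $N''$ count the visits to a fixed state of layer $j$ after excluding one or two trajectories of layer $j-1$. Their conditional laws converge in probability to Poisson$(\lambda_j)$. The two expectations therefore tend to $\phi(\lambda_j)$ and $(1-\phi(\lambda_j))/\lambda_j$. Since $n/(d\lambda_j)\to1/\nu_j$, recursion (5) follows. ∎

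### 5.6 Proof of Theorem 3

Throughout $\mathcal N_\varepsilon(M_n)$, the value function $V'$ satisfies $\max_s|V'(s)|\le e^\varepsilon-1$.

**Known initial distribution.** Let $n_j$ trajectories start in layer $j$, and put $r=\lambda/(1+\lambda)$. Keep the notation of Subsection 5.5, but change the weights:

- A trajectory arriving from layer $j-1$ receives $a_i^j=(1-r)a_i^{j-1}$.
- A trajectory starting at $u$ in layer $j$ receives $a_i^j=r(d/n_j)I_j(u)$.

The estimator $\hat v$ is the weighted sum of final rewards, or zero if some $n_j$ vanishes. It is bounded by $(1+d)^k$. By Hoeffding's inequality, we may condition on starting layers for which each $n_j$ is within $n^{2/3}$ of its mean.

Consider the sum of $a_i^j$ times the value of trajectory $i$'s state in layer $j$. For $j=0$ it equals $V'(s_0)$. Revealing the transitions out of layer $j-1$ replaces it by $\sum_uI_j(u)V'(u)$, which has the same conditional mean. Revealing the starting states in layer $j$ again preserves the mean, because they are exactly uniform. Finally, reveal the rewards. Summing the variances of these martingale increments gives

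$$\mathbb E(\hat v-V'(s_0))^2\le\mathbb E\mathcal E_k+2(e^\varepsilon-1)^2\sum_{j\le k}\mathbb E\mathcal E_j. \tag{15}$$

Each nonterminal transition probability is at most $\tilde q/d$, where $\tilde q=e^\varepsilon q$. Hence

$$\mathbb E\mathcal E_j\le(1-r)^2\tilde q\,\mathbb E\mathcal E_{j-1}+\frac{r^2d}{n_j}\Bigl(\tilde q\,\mathbb E\mathcal E_{j-1}+\frac{\tilde q^2}d\mathbb E\mathsf s_{j-1}^2\Bigr),$$

$$\mathbb E\mathsf s_j^2\le\tilde q^2\,\mathbb E\mathsf s_{j-1}^2+\mathbb E\mathcal E_{j-1}+\mathbb E\mathcal E_j .$$

By induction, $\limsup n\mathbb E\mathcal E_j\le\tilde\xi_j$ uniformly over the kernels, where

$$\tilde\xi_0=\frac1{\nu_0},\qquad\tilde\xi_j=\frac{\tilde q}{1+\lambda}\tilde\xi_{j-1}+\frac{r^2\tilde q^{2j}}b .$$

Let $\varepsilon\downarrow0$ and then $q\downarrow0$. By (5), the ratio $\xi_k/\tilde\xi_k$ tends to $((1+\lambda)\phi(\lambda))^k$. Since $3\phi(2)>1.29$, part (a) follows from (15).

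**Shrinking radius.** Let $\varepsilon=n^{-\alpha}$, and choose an integer $j\ge1$ with $\alpha(j+1)>\frac12$. Put $\lambda^{(n)}=(n-1)\nu_1/d$, which tends to $\lambda_1$. With $(a)_i$ the falling factorial, define the Charlier polynomial

$$H_n(a)=\sum_{i=0}^j\binom ji(-\lambda^{(n)})^{j-i}(a)_i .$$

Let $\bar R_u$ be the average reward observed at a state $u$ of layer 1. Consider $\hat v=\widehat V+c\,\Xi$, where

$$\Xi=\frac1n\sum_{u:N_u>0}\mathsf C_{s_0u}\,\bar R_u\,H_n(N_u-1).$$

All estimates below are uniform over $\mathcal N_\varepsilon(M_n)$.

Given that one trajectory moves from $s_0$ to $u$, the count $N_u-1$ is binomial with mean $\lambda^{(n)}+O(\varepsilon)$. Its factorial moments show that $H_n(N_u-1)$ has conditional mean $O(\varepsilon^j+1/n)$. Thus

$$\mathbb E\Xi=O(\varepsilon^{j+1}+\varepsilon/n)=o(n^{-1/2}).$$

Now condition on the paths but not the rewards. Deleting a trajectory through $u$ changes the conditional mean of $\Xi$ by $O(\varepsilon N_u^{j+1}/n)$. By the Efron–Stein inequality, this conditional mean has variance $O(\varepsilon^2/n)$. The conditional mean of $\widehat V$ is the average of $V'$ over the observed successors of $s_0$, so its mean squared error is also $O(\varepsilon^2/n)$.

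Only the conditional variance of $\hat v$ remains. It is at most

$$\sum_{u:\,\mathsf C_{s_0u}>0}\frac{\mathsf C_{s_0u}^2}{N_u}\Bigl(\frac1{N_{s_0}}+\frac cnH_n(N_u-1)\Bigr)^2 .$$

In the limit, $N_u$ is Poisson$(\lambda_1)$, and each visit comes from $s_0$ independently with probability $a=q\nu_0/\nu_1<1$. The counts and $n\mathbf 1\{N_{s_0}>0\}/N_{s_0}$ have bounded moments of every order. Size-biasing by $\mathsf C_{s_0u}$ therefore gives

$$\limsup_n\mathcal R_n(M_n,n^{-\alpha})\le q\nu_0\,\mathbb E\Bigl[\Bigl(a+\frac{1-a}{1+N'}\Bigr)\Bigl(\frac1{\nu_0}+cH(N')\Bigr)^2\Bigr],$$

where $N'$ is Poisson$(\lambda_1)$ and $H=\lim H_n$.

At $c=0$ the right side equals $\xi_1$. Multiplying the Poisson mass function by $H$ gives $\lambda_1^j$ times its $j$th derivative in $\lambda_1$. So the derivative of the right side at $c=0$ is

$$2q(1-a)\lambda_1^j\phi^{(j)}(\lambda_1).$$

This is nonzero because $\phi(\lambda)=\int_0^1e^{-\lambda x}dx$. A small $c$ of the opposite sign proves (b). ∎

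## 6 Discussion and conclusion

When the initial distribution is unknown, incomplete coverage raises the risk of TD by exactly the amount that every estimator must pay. This holds model by model, with cycles, and for losses beyond squared error. When the initial distribution is known, the conclusion can fail by an unbounded factor.

Theorem 1 has two limitations. It holds $h$ and $\nu_0$ fixed, whereas the oracle inequality of Mou and Qian needs only that $n\nu_0$ exceed horizon and logarithmic factors. It also gives no useful numerical value for $n_*$. We do not know whether exact efficiency persists under the sole condition $n\nu_0\to\infty$. The exact minimax value for a known initial distribution also remains open.

## Appendix A. Lemmas used for Proposition 2

A superscript minus denotes a quantity computed from $\gamma_2,\dots,\gamma_n$, with the same matrix $D$. Its norm is taken with respect to that reduced sample. The norm estimates below hold for the reduced sample by the same proofs. Write $[f]_i$ for the maximum of $|f|$ over the states of $\gamma_i$.

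### A.1 Proof of Lemma 1

Change measure to $P$ and apply the strong Markov property at the first visit to $s$. Since $\mathbb E_se^{2\kappa T}\le2$, this gives

$$\mathbb E_Q[e^{\kappa N_s(\gamma)}-1]\le6\bar\nu(s).$$

Hence $\mathbb E_QN_s(\gamma)^p\le6\,p!\,\kappa^{-p}\bar\nu(s)$ for integers $p\ge1$. Jensen's inequality also gives $\mathbb Ee^{\kappa\rho_s}\le(1+6\bar\nu(s))^{n/m_s}\le e^6$. By exchangeability and independence,

$$\tfrac1n\mathbb E[N_s\rho_s^p]\le\mathbb E\bigl[N_s(\gamma_1)(N_s(\gamma_1)+\rho_s^-)^p\bigr]\le(Cp)^p\bar\nu(s).$$

Summing over $s$ proves the first bound.

The number of trajectories visiting $s$ is binomial, so

$$\mathbb E[\mathbf 1\{N_s>0\}/N_s]\le\min\{n\mathsf p_s,\ 2/(n\mathsf p_s)\}.$$

Together with (6), this gives

$$\mathbb E\sum_{s\in\mathcal O}\frac{m_s^2}{N_s}\le\sum_{s:\mathsf p_s>0}\Bigl(2n\mathsf p_s+\frac{4n\bar\nu(s)^2}{\mathsf p_s}\Bigr)\le Cn .$$

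The second bound follows by Cauchy–Schwarz.

The matrix $L$ has nonpositive off-diagonal entries and nonnegative row and column sums. Thus $e^{-tA}$ and its $\ell^2(m)$-adjoint $e^{-tA^*}$ are substochastic, and both contract every $\ell^p(\mathcal O,m)$. Cauchy–Schwarz gives

$$\|e^{-tA}f\|_p^{2p}\le\|\rho\|_1\cdot\frac1n\mathbb E\sum_{s\in\mathcal O}m_s|f(s)|^{2p}\le C\|f\|_{4p}^{2p}.$$

The same argument applies to $A^*$. ∎

### A.2 Proof of Lemma 2

The row and column sums of $\mathsf C$ are at most $N$. So $\operatorname{diag}(N)^{-1}\mathsf C$ and $\operatorname{diag}(N)^{-1}\mathsf C^\top$ contract every $\ell^r(\mathcal O,N)$. By Hölder's inequality, each sample matrix satisfies

$$\|Bf\|_p\le3\|\rho\|_{p'}\|f\|_r\qquad\text{when }1/p=1/p'+1/r. \tag{16}$$

Iterating and using Lemma 1, a product of $k$ sample matrices satisfies

$$\|B_1\cdots B_kf\|_p\le(Cpk)^k\|f\|_{2p}. \tag{17}$$

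Let $a$ be a symmetric function of the sample. Let $b^-$ be a function of the reduced sample that is either deterministic or zero outside $\mathcal O^-$. We claim that

$$\|a^\top B(\gamma_1)b^-\|_{L^2}\le C\|a\|_6\|b^-\|_{12}. \tag{18}$$

Indeed, the variable on the left is bounded by $3T_1[a]_1[b^-]_1$. Exchangeability gives $\mathbb E[a]_1^6\le\|a\|_6^6$. Independence gives

$$\mathbb E[b^-]_1^6\le\sum_s\mathbb E_QN_s(\gamma)\,\mathbb E|b^-(s)|^6 .$$

For deterministic $b^-$, this sum equals $\|b^-\|_6^6$. Otherwise it is at most $C\|b^-\|_{12}^6$, by Lemma 1 and $\mathbb E_QN_s(\gamma)\le3m_s/n$. Hölder's inequality proves (18).

Write $B^*=D^{-1}B^\top D$. This operation preserves both types of factor. For a word $W$, put

$$a_j=B_{j-1}^*\cdots B_1^*e_0,\qquad b_j=B_{j+1}\cdots B_l\mathbf 1 .$$

Telescoping over the sample factors gives

$$W-W^-=\frac1{m_{s_0}}\sum_ja_j^\top B_j(\gamma_1)b_j^- .$$

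The Efron–Stein inequality states that $\operatorname{Var}W\le n\mathbb E(W-W^-)^2$. The first claim now follows from (16), (18) and Hölder's inequality, using exponent $12l$ for each factor.

For (8), write $\psi^{(k)}(t)=(-1)^ke_0^\top A^ke^{-tA}\operatorname{diag}(g)\mathbf 1$ and telescope in the same way. For the exponential, use

$$e^{-tA}-e^{-tA^-}=-\int_0^te^{-uA}D^{-1}L(\gamma_1)e^{-(t-u)A^-}du .$$

This produces $k+1$ terms and one integral of length $t$, all of the form (18) divided by $m_{s_0}$. In each, the two vectors together contain at most $k$ powers of $A^*$ or $A^-$. Each vector also contains at most one semigroup factor, which commutes with those powers. Since $|g|\le\rho$, Lemma 1 and (17) bound the product of their norms by $C(Ck)^k$, with $0^0=1$. The total $C(k+1+t)(Ck)^k$ is at most the right side of (8). ∎

### A.3 Proof of Lemma 3

We begin with a pathwise inequality of Stroock–Varopoulos type (Varopoulos, 1985). For $f\ge0$ and $p\ge2$, or for any $f$ and $p=2$,

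$$\sum_i[f]_i^p/T_i\le p\,(f^{p-1})^\top Lf. \tag{19}$$

For $p=2$, put $f(\emptyset)=0$ and apply Cauchy–Schwarz to

$$2f^\top L(\gamma)f=f(S_0)^2+\sum_{t<T}\bigl(f(S_t)-f(S_{t+1})\bigr)^2 .$$

For general $p$, weighted AM–GM gives $a^{p-1}(a-b)\ge\frac2pa^{p/2}(a^{p/2}-b^{p/2})$ for $a,b\ge0$. This reduces (19) to the case $p=2$, applied to $f^{p/2}$. Reversing the trajectories proves (19) for $L^\top$.

For $\eta\ge0$, define on $\mathcal O$

$$v_\eta=(\eta D+L)^{-1}Y,\qquad\alpha_\eta=n(\eta D+L^\top)^{-1}e_0,$$

and extend both by zero. These inverses are nonnegative and entrywise decreasing in $\eta$. Hence $|v_\eta|\le f:=L^{-1}N$ and $0\le\alpha_\eta\le\alpha_0$.

*Moments.* For this $f$, the right side of (19) is at most $p\sum_iT_i[f]_i^{p-1}$. Hölder's inequality then gives

$$\sum_i[f]_i^p/T_i\le p^p\sum_iT_i^{2p-1}.$$

For $\alpha_0$, inequality (19) gives

$$\sum_i[\alpha_0]_i^p/T_i\le pn\,\alpha_0(s_0)^{p-1}.$$

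Let $H$ be the number of trajectories visiting $s_0$. If $H=0$, then $\alpha_0=0$. Otherwise, the case $p=2$ and Cauchy–Schwarz give $\alpha_0(s_0)\le2n\sum_iT_i/H^2$. This has bounded moments of every order, because $H$ is binomial with success probability at least $1/C$.

By exchangeability, $[f]_1^p/T_1$ and $[\alpha_0]_1^p/T_1$ have means at most $C_p$. As $T_1$ has exponential tails, $[v_\eta]_1$ and $[\alpha_\eta]_1$ have bounded moments of every order, and

$$\|v_\eta\|_p+\|\alpha_\eta\|_p\le C_p\qquad(\eta\ge0). \tag{20}$$

*Convergence.* The difference $w=v_0-v_\eta$ solves $(\eta D+L)w=\eta Dv_0$. Therefore

$$w^\top Lw=\eta\,w^\top D(v_0-w)\le\tfrac\eta4v_0^\top Dv_0 .$$

By (19), (20) and Lemma 1, $\mathbb E([w]_1^2/T_1)\le C\eta$. Consequently,

$$\|w\|_p^p\le\bigl(\mathbb E[w]_1^2/T_1\bigr)^{1/2}\bigl(\mathbb E\,T_1^3[w]_1^{2p-2}\bigr)^{1/2}\le C_p\sqrt\eta. \tag{21}$$

The same proof applies to $w=\alpha_0-\alpha_\eta$.

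*Variance.* Subtracting the equations for the two samples gives

$$v_\eta(s_0)-v_\eta^-(s_0)=\tfrac1n\alpha_\eta^\top\bigl(Y(\gamma_1)-L(\gamma_1)v_\eta^-\bigr).$$

At $\eta=0$, the Efron–Stein inequality, (18) and (20) give $n\operatorname{Var}\widehat V\le C$. Subtracting the identities at $0$ and $\eta$ gives, in the same way,

$$\sqrt{n\operatorname{Var}(\widehat V-v_\eta(s_0))}\le C\|\alpha_0-\alpha_\eta\|_6+C\|v_0^--v_\eta^-\|_{12}.$$

By (21), this is at most $C\eta^{1/24}$. ∎

## Appendix B. Proof of Lemma 4

**Part (a).** Set $x^k(\emptyset)=0$. Then $\theta_y(\gamma)=\sum_{j<T}\vartheta(S_j,R_j,S_{j+1})$, where $|\vartheta|\le2\beta$ for $\beta\le\frac12$. Put $z_s=\mathbb E_se^{\theta_y}$ and $z_\emptyset=1$. For $\beta\le2\kappa$, Jensen's inequality gives $e^{-2\beta h}\le z_s\le2^{\beta/(2\kappa)}$. The Doob transform

$$\mu'(s)=\frac{z_s}{z(y)}\mu(s),\qquad K_s'(dr,du)=e^{\vartheta(s,r,u)}\frac{z_u}{z_s}K_s(dr,du)$$

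defines a model in $\mathcal N_{C\beta}(M)$. Its path density telescopes to $e^{\theta_y}/z(y)$. This is the step that requires $\mu$ to vary.

**Part (b).** Take $\beta$ small enough that $M_y\in\mathcal N_{\kappa/8}(M)$. For a deterministic $f\ge0$ with $f(\emptyset)=0$, Cauchy–Schwarz and the Markov property give

$$\mathbb E_y\sum_if(S_i)f(S_{i+j})\le\sup_s\mathbb P_{M_y,s}(T>j)^{1/2}\cdot3\sum_s\bar\nu(s)f(s)^2 .$$

The tail is at most $2e^{-\kappa j}$. Summing over $j$ yields

$$n\,\mathbb E_y\Bigl(\sum_if(S_i)\Bigr)^2\le C\sum_sm_sf(s)^2. \tag{22}$$

For a direction $\zeta$ in the space of fields, take $f(s)^2=\sum_k\zeta^k(s)^2$. The definition of $\theta_y$ gives

$$|\partial_\zeta\theta_y|\le C\beta\sum_if(S_i),\qquad|\partial_\zeta^2\theta_y|\le C\beta\sum_if(S_i)^2 .$$

By (22), $\operatorname{Var}_y(\partial_\zeta\Theta)\le C\beta^2|\zeta|_m^2$. For small $\beta$, it follows that

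$$\partial_\zeta^2(n\log z)=\operatorname{Var}_y(\partial_\zeta\Theta)+\mathbb E_y\partial_\zeta^2\Theta\le\tfrac12|\zeta|_m^2 .$$

Thus the negative log density of $\pi_t$ has Hessian at least $\frac12|\cdot|_m^2$, for every $t$. The Brascamp–Lieb inequality (1976) then states that smooth functions $\varphi$ satisfy

$$\operatorname{Var}_{\pi_t}\varphi\le2\,\mathbb E_{\pi_t}\sup_{|\zeta|_m\le1}(\partial_\zeta\varphi)^2. \tag{23}$$

Part (b) follows from $\partial_\zeta\mathbb E_yF=\operatorname{Cov}_y(F,\partial_\zeta\Theta)$ and Cauchy–Schwarz.

**Part (c).** We first bound the moments of a coordinate $a=y^k(s)$. The derivative of $n\log z+tG$ in $a$ has absolute value at most

$$C\beta m_s+|t|\sqrt n\,|c_k|w_k\mathbf 1\{s=s_0\}.$$

This is at most $m_s$ for small $\beta$ and large $n$, since $m_{s_0}\ge n\nu_0$. Integration by parts under $\pi_t$, together with $m_s\ge1$, gives

$$\mathbb Ea^{2p}\le(2p-1)\mathbb Ea^{2p-2}+\mathbb E|a|^{2p-1}.$$

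By Hölder's inequality, $\mathbb Ea^{2p}\le C_p$.

Under $P_y$ we have $\|f(y^k)\|_p^p\le3\sum_s\bar\nu(s)|f(y^k(s))|^p$, and likewise for $f'$. All these norms therefore have $\pi_t$-moments bounded independently of $\beta$, $t$ and $n$. Applying Lemma 2 conditionally on $y$ gives $n\,\mathbb E_{\pi_t}\operatorname{Var}_yW\le C_J$.

It remains to apply (23) to $\varphi=\mathbb E_yW$, for which

$$\partial_\zeta\varphi=\operatorname{Cov}_y(W,\partial_\zeta\Theta)+\mathbb E_y\partial_\zeta W .$$

The covariance contributes at most $C_J/n$, as in part (b). Now consider a factor $\operatorname{diag}f(y^k)$ in position $j$. In the notation of Appendix A.2, its contribution to $\partial W/\partial y^k(s)$ is

$$\frac{m_s}{m_{s_0}}\Delta_j(s),\qquad\Delta_j=a_j\odot f'(y^k)\odot b_j .$$

Since $W$ contains a sample factor, $\Delta_j$ vanishes outside $\mathcal O$. Lemma 1 gives

$$\mathbb E_y\sum_{k,s}\frac1{m_s}\Bigl(\frac{\partial W}{\partial y^k(s)}\Bigr)^2\le\frac{C_J}{m_{s_0}^2}\sum_j\mathbb E_y\sum_{s\in\mathcal O}m_s\Delta_j(s)^2\le\frac{C_J}n\sum_j\|\Delta_j\|_4^2 .$$

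The left side dominates $\sup_{|\zeta|_m\le1}(\mathbb E_y\partial_\zeta W)^2$. By (16), Hölder's inequality and the moment bounds above, the right side has $\pi_t$-mean at most $C_J/n$. The law of total variance completes the proof. ∎
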